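\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{times}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tc}{T_C}
\newcommand{\ec}{E_C}
\newcommand{\singles}{\textsc{SingleSpeed}\xspace}
\newcommand{\multis}{\textsc{MultipleSpeeds}\xspace}
\newcommand{\hd}{\textsc{Hard-Deadline}\xspace}
\newcommand{\ed}{\textsc{Expected-Deadline}\xspace}

\title{Equal chunks in energy-aware checkpointing:\\ one short proof for soft and hard deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the problem of splitting a divisible workload into checkpointed chunks, and of
choosing their execution and re-execution speeds, so as to spend the least expected energy within a
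deadline. We use the model of Aupy, Benoit, Melhem, Renaud-Goud and Robert: continuous speeds, cubic
power, a failure probability proportional to the duration (with a positive rate), and at most one
re-execution per chunk. For three of their four variants, these authors showed that the chunks of an
optimal solution share one size, one execution speed and one re-execution speed. We derive this
theorem in a few lines from the inequality of arithmetic and geometric means, by replacing the speeds
with their work-weighted geometric means. The same lines cover the fourth variant (hard deadline,
free re-execution speeds), which they left as a conjecture.
\end{abstract}

\section{Introduction}

A divisible workload can be cut at arbitrary points~\cite{bgmr}. On a platform subject to transient
failures, this lets the scheduler decide where to checkpoint: the work is split into chunks, each
chunk is verified and saved when it ends, and a corrupted chunk is run again. Short chunks limit the
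work that a failure destroys, but every checkpoint costs time and energy.

Speed scaling adds a second trade-off. A slower processor uses less energy per unit of work, but it
finishes later and is exposed to failures for longer. Aupy, Benoit, Melhem, Renaud-Goud and
Robert~\cite{abmrr} combined the two trade-offs by minimizing the expected energy under a deadline.
The deadline applies either to the expected time (soft) or to the worst-case time (hard), and a
re-execution either keeps the speed of the first execution or has a speed of its own. This makes
four variants.

The main result of~\cite{abmrr} is that, in three of these variants, optimal solutions are
\emph{uniform}: all chunks have the same size, the same execution speed and the same re-execution
speed (Theorems 1, 2 and 3 and Lemma 8 there). An unbounded number of unknowns is thereby reduced to
at most three. The variant with a hard deadline and free re-execution speeds is Conjecture~1
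of~\cite{abmrr}.

We make two contributions, both in the model of~\cite{abmrr}. The first is a short proof of
uniformity. Given any solution, we make the sizes equal, and we replace the speeds by their geometric
means, weighted by the original sizes. By the inequality of arithmetic and geometric means (AM--GM),
no term of the time or of the energy increases. This argument needs no derivative and no case
analysis, and it does not assume that an optimum exists. The second contribution is a proof of the
conjecture, since the argument applies to the four variants at once.

Section~\ref{sec.related} reviews the earlier proofs and the origin of our tools, and
Section~\ref{sec.framework} recalls the problem. Section~\ref{sec.single} records elementary facts
on one chunk, which serve only for the corollaries. Section~\ref{sec.several} treats the general
case, with the whole proof of uniformity in Section~\ref{sec.proof}. We conclude in
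Section~\ref{sec.conclusion}.

\section{Related work}
\label{sec.related}

Speed scaling and fault recovery compete for the same slack. Melhem, Moss\'e and
Elnozahy~\cite{mme} study how to place checkpoints in a real-time task in order to save energy, and
Zhu, Melhem and Moss\'e~\cite{zmm} let the fault rate depend on the speed. Benoit et
al.~\cite{bclrs} compute the best checkpointing period when execution and re-execution speeds are
taken from a finite set.

The closest work is~\cite{abmrr}, to which the model and the statements are due. Its proofs replace
two chunks of an optimal solution by two equal chunks, run at the larger of two candidate speeds.
With a single speed, the energies are then compared through two cubic inequalities. With multiple
speeds and a soft deadline, the re-execution speeds are first made equal by a calculus argument; two
cases follow, one of which leads to an inequality of degree five. With multiple speeds and a hard
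deadline, equal sizes are obtained only under the assumption that the speeds do not vary between
chunks \cite[Lemma~11]{abmrr}. We are not aware of a later proof of these theorems, or of the
conjecture. We keep from~\cite{abmrr} the idea of comparing term by term with equal chunks, and we
change the choice of the common speeds.

In speed scaling, the usual choice is the speed that preserves the running time, that is, the
work-weighted harmonic mean~\cite{yds,abdr}. It is one of the two candidates in~\cite{abmrr}, and
Remark~\ref{rem.harmonic} shows why it is not enough here. Geometric means come instead from
geometric programming~\cite{dpz,bkvh}, where it is standard to bound a positive combination of
monomials by AM--GM, with the share of each term in a sum as its weight. The usual symmetrization of
a geometric program, by unweighted geometric means of all variables, does not apply directly: it
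would shrink the total work. Finally, the step $g\ge\bar w$ in Lemma~\ref{lem.monomial} is the
classical fact that a distribution on $n$ points has entropy at most $\log n$.

\section{Framework}
\label{sec.framework}

This section restates the model and the problems of~\cite{abmrr}.

\subsection{Model}

An instance consists of a workload $W>0$, a deadline $D>0$, a failure rate $\lambda>0$, and the time
$\tc\ge0$ and energy $\ec\ge0$ of a checkpoint. Speeds are arbitrary positive reals. Running a chunk
of size $w$ at speed $s$, checkpoint included, takes time $w/s+\tc$ and energy $ws^2+\ec$. The
failure probability of this run is modeled as $\lambda(w/s+\tc)$. After a failure, the chunk is run
once more, at speed~$\sigma$, and this second run succeeds. The expected energy, the expected time
and the worst-case time of the chunk are therefore
\begin{align}
E(w,s,\sigma) &= ws^2+\ec+\lambda\Big(\frac ws+\tc\Big)(w\sigma^2+\ec) \nonumber\\
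 &= (1+\lambda\tc)\ec + ws^2+\lambda\ec\,\frac ws+\lambda\tc\,w\sigma^2
    +\lambda\,\frac{w^2\sigma^2}{s}, \label{eq.energy}\\[1ex]
T(w,s,\sigma) &= \frac ws+\tc+\lambda\Big(\frac ws+\tc\Big)\Big(\frac w\sigma+\tc\Big) \nonumber\\
 &= (1+\lambda\tc)\tc+(1+\lambda\tc)\,\frac ws+\lambda\tc\,\frac w\sigma
    +\lambda\,\frac{w^2}{s\sigma}, \label{eq.time}\\[1ex]
T_{\mathit{wc}}(w,s,\sigma) &= 2\tc+\frac ws+\frac w\sigma. \label{eq.wc}
\end{align}

\subsection{Optimization problems}

A \emph{solution} is a list of $n\ge1$ triples $(w_i,s_i,\sigma_i)$ of positive reals with
$\sum_i w_i=W$. The objective is to minimize the expected energy $\sum_i E(w_i,s_i,\sigma_i)$ under
one of two deadline constraints:
\begin{itemize}
\item \ed: $\sum_i T(w_i,s_i,\sigma_i)\le D$;
\item \hd: $\sum_i T_{\mathit{wc}}(w_i,s_i,\sigma_i)\le D$.
\end{itemize}
Either constraint is combined with one of two speed models:
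\begin{itemize}
\item \singles: $\sigma_i=s_i$ is required for every $i$;
\item \multis: $s_i$ and $\sigma_i$ are chosen independently.
\end{itemize}
A solution is \emph{feasible} if it satisfies the constraints of the variant at hand. It is
\emph{uniform} if its $n$ triples are identical, in which case $w_i=W/n$.

\section{With a single chunk}
\label{sec.single}

Let $\tau$ be the constant term of the relevant time: $\tau=(1+\lambda\tc)\tc$ for \ed, and
$\tau=2\tc$ for \hd. The next lemma is essentially in \cite[Section~5]{abmrr}. It is not used in the
proof of uniformity.

\begin{lemma}
\label{lem.single}
Fix $n=1$. In each variant, a feasible solution exists if and only if $D>\tau$, and the minimum
energy is then attained. In the \multis model, every optimal solution meets the deadline with
equality.
\end{lemma}

\begin{proof}
The time exceeds $\tau$ and tends to $\tau$ as $s=\sigma\to\infty$, which gives the feasibility
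condition. Let $E_0$ be the energy of a feasible solution, and consider the feasible pairs
$(s,\sigma)$ of energy at most $E_0$. They satisfy $W/D\le s\le\sqrt{E_0/W}$. Then
$\lambda W^2\sigma^2/s\le E_0$ bounds $\sigma$ from above, while the last term of~\eqref{eq.time}
or~\eqref{eq.wc}, being at most $D$, bounds $\sigma$ away from~$0$. These pairs thus form a compact
set, on which the energy has a minimum. In the \multis model, any slack would allow us to lower
$\sigma$ slightly, which strictly decreases~\eqref{eq.energy}.
\end{proof}

\section{Several chunks}
\label{sec.several}

We first prove uniformity for the four variants together, and then derive the remaining claims of
the conjecture.

\subsection{Chunk sizes and speeds}
\label{sec.proof}

Our only tool is the weighted AM--GM inequality~\cite[Theorem~9]{hlp}: for positive weights $w_i$
of sum $W$ and positive reals~$x_i$,
\[
\sum_i w_ix_i\;\ge\;W\prod_i x_i^{w_i/W},
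\]
with equality if and only if all the $x_i$ are equal. Given a solution
$(w_i,s_i,\sigma_i)_{1\le i\le n}$, define
\[
\bar w=\frac Wn,\qquad \bar s=\prod_i s_i^{w_i/W},\qquad \bar\sigma=\prod_i\sigma_i^{w_i/W}.
\]

\begin{lemma}
\label{lem.monomial}
For all real exponents $a,b,c$ with $a\ge1$,
\[
\sum_i w_i^a s_i^b\sigma_i^c\;\ge\;n\,\bar w^a\,\bar s^b\,\bar\sigma^c .
\]
If equality holds, then $s_i^b\sigma_i^c$ does not depend on $i$, and neither does $w_i$ when $a>1$.
\end{lemma}

\begin{proof}
Let $g=\prod_i w_i^{w_i/W}$. For arbitrary real $a,b,c$, AM--GM with
$x_i=w_i^{a-1}s_i^b\sigma_i^c$ gives
\begin{equation}
\label{eq.key}
\sum_i w_i^a s_i^b\sigma_i^c\;\ge\;W g^{a-1}\,\bar s^b\,\bar\sigma^c .
\end{equation}
For $a=b=c=0$, this reads $n\ge W/g$. Hence $g\ge\bar w$, with equality only if all the $w_i$ are
equal. For $a\ge1$ we get $Wg^{a-1}\ge W\bar w^{a-1}=n\bar w^a$, so~\eqref{eq.key} implies the
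inequality. Equality requires the $x_i$ to be equal. When $a>1$, it also requires $g=\bar w$, and
thus equal $w_i$. Either way, $s_i^b\sigma_i^c=x_i/w_i^{a-1}$ does not depend on~$i$.
\end{proof}

\begin{theorem}
\label{th.main}
In each of the four variants of Section~\ref{sec.framework}, if a feasible solution with $n$ chunks
is not uniform, then $n$ copies of $(\bar w,\bar s,\bar\sigma)$ form a feasible solution of strictly
smaller expected energy. Hence every optimal solution is uniform, whether $n$ is prescribed or free.
\end{theorem}

\begin{proof}
Each of \eqref{eq.energy}, \eqref{eq.time} and \eqref{eq.wc} is a constant plus a nonnegative
combination of monomials $w^as^b\sigma^c$ with $a\ge1$. Both solutions pay the constant $n$ times.
By Lemma~\ref{lem.monomial}, the replacement therefore increases neither the expected energy, nor
the expected time, nor the worst-case time. The total work is still $W$, and if $\sigma_i=s_i$ for
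all $i$, then $\bar\sigma=\bar s$. So the new solution is feasible.

If the energy is unchanged, then equality holds in Lemma~\ref{lem.monomial} for $ws^2$ and for
$w^2\sigma^2/s$, whose coefficients $1$ and $\lambda$ in~\eqref{eq.energy} are positive. By the
first equality, the $s_i$ are equal. By the second, the $w_i$ are equal and so are the
$\sigma_i^2/s_i$, hence the $\sigma_i$. The original solution is then uniform.
\end{proof}

This establishes Theorems 1, 2 and 3 of~\cite{abmrr}, together with the equality of the re-execution
speeds.

\begin{remark}
\label{rem.harmonic}
The harmonic mean would not work. Take sizes $(1,2)$, execution speeds $(1,4)$ and re-execution
speeds $(1,1)$. Two chunks of size $3/2$ at speed $2$ preserve $\sum_i w_i/s_i=3/2$, but they raise
$\sum_i w_i^2/s_i$ from $2$ to $9/4$. The expected time then grows by $\lambda/4$.
\end{remark}

\begin{remark}
Theorem~\ref{th.main} remains true if speeds are confined to an interval, because an interval is
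closed under geometric means. It remains true if we require $\lambda(w_i/s_i+\tc)\le1$ for all $i$,
because $\bar w/\bar s\le g/\bar s\le\max_i w_i/s_i$. It also holds for a power $s^\alpha$ with any
$\alpha>1$: replace $s^2$ and $\sigma^2$ by $s^{\alpha-1}$ and $\sigma^{\alpha-1}$
in~\eqref{eq.energy} and in the proof.
\end{remark}

\subsection{Reduction to a single chunk}

We return to the exact model of Section~\ref{sec.framework}. By Theorem~\ref{th.main}, the optimal
solutions with $n$ chunks are precisely the $n$-fold repetitions of an optimal single chunk for the
workload $W/n$ and the deadline $D/n$. Lemma~\ref{lem.single} thus carries over to several chunks.

\begin{corollary}
In each variant, the problem with $n$ chunks has an optimal solution if $D>n\tau$, and is infeasible
otherwise. If $\tc>0$ and $D>\tau$, the problem with $n$ free has an optimal solution.
\end{corollary}

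\begin{proof}
Apply Lemma~\ref{lem.single} to $W/n$ and $D/n$. If $\tc>0$, then $\tau>0$, so only finitely many
values of $n$ are feasible.
\end{proof}

\begin{corollary}
\label{cor.conjecture}
In the \multis model, every optimal solution consists of $n$ identical chunks $(W/n,s,\sigma)$ and
meets the deadline with equality. Its re-execution speed is
\[
\sigma=\frac{\lambda W/n}{\frac{D}{W/s+n\tc}-(1+\lambda\tc)}\quad\text{for \ed},
\qquad
\sigma=\frac{Ws}{(D-2n\tc)s-W}\quad\text{for \hd}.
\]
\end{corollary}

\begin{proof}
Uniformity is Theorem~\ref{th.main}. By Lemma~\ref{lem.single}, each chunk uses exactly the time
$D/n$. This means $(W/s+n\tc)\big(1+\lambda\tc+\lambda W/(n\sigma)\big)=D$ for \ed, and
$W/s+W/\sigma+2n\tc=D$ for \hd. Solving for $\sigma$ gives the formulas.
\end{proof}

The \hd case of Corollary~\ref{cor.conjecture} is Conjecture~1 of~\cite{abmrr}. Consequently, the
reduction that was conditional there is valid: this variant amounts to minimizing
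\[
(n,s)\mapsto Ws^2+n\ec+\frac\lambda n\Big(\frac Ws+n\tc\Big)
\bigg(\frac{W^3s^2}{\big((D-2n\tc)s-W\big)^2}+n\ec\bigg)
\]
over the integers $n\ge1$ with $2n\tc<D$ and the speeds $s>W/(D-2n\tc)$.

\section{Conclusion}
\label{sec.conclusion}

We have shown that, in the model of~\cite{abmrr}, optimal solutions are uniform for one reason:
apart from constants, all costs are nonnegative combinations of monomials of degree at least one in
the chunk size. Equal sizes and work-weighted geometric means of the speeds do at least as well on
every such monomial. The type of deadline and the speed model play no role, which is why the
conjectured variant is no harder than the other three.

Two directions lie outside this argument. With a finite set of speeds, the geometric mean may not be
available. With exponentially distributed failures and free re-execution speeds, the failure
probability $1-e^{-\lambda(w/s+\tc)}$ introduces negative coefficients. It would be interesting to
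know how far from uniform an optimal solution can be in these two settings.

\end{document}
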